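# The Price of Form Stability: Randomized Merging Mechanisms for Ads and Organic Items

Claude

*Autonomous unpublished manuscript*

## Abstract

An e-commerce platform can show a product either as a paid ad or as a free organic item. Every deterministic truthful mechanism for this choice is *form stable*: a seller's bid cannot affect her own organic exposure. We ask what the platform gains if it may choose the form by lottery. We consider risk-neutral sellers with independent regular values and any number of identical slots. Organic clicks remain free, and no ad click costs more than the bid.

We first show that a pay-your-bid lottery weakly improves revenue, user experience and every seller's utility in any deterministic truthful mechanism. We then determine the largest possible gain. If organic click-through rates are at most $R$ times ad click-through rates, no randomized or Bayesian incentive compatible mechanism beats the generalized fix mechanism of An et al. (2025), run with the usual reserves, by more than the factor $R+1/(R+1)$. This factor is tight for all numbers of items and slots, even against the best deterministic truthful mechanism. Finally, we construct the optimal mechanism when the value densities have concave elasticity, as uniform, truncated exponential and truncated normal densities do.

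## 1 Introduction

A product on a search result page can appear as an ad, for which its owner pays per click, or as an organic item, which is free and attracts more clicks. An owner who could obtain the organic form by lowering her bid would do so. Li et al. (2024) turned this observation into a necessary condition for incentive compatibility (IC), called form stability. An, Li, Qi and Zhang (2025) built on it to design the G-FIX and G-CHANGE mechanisms for pages with several slots.

The argument for form stability uses the fact that the page is a deterministic function of the bids. In Myerson's auction, determinism costs nothing. Here it does, because a lottery lets the platform reward a higher bid with free organic exposure and collect the payment when the ad is shown.

For example, suppose that an ad yields one unit of clicks and the organic form yields two. An owner with value 4 wins an ad at price 1, so she pays 1 and has utility 3. Now show each form with probability $1/2$ and charge her full bid for ad clicks. In expectation she pays 2 and has utility 4, and users see half as many ads. This lottery is part of a truthful mechanism.

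The example raises three questions:

1. Can every deterministic mechanism be improved in this way?
2. How much can the platform lose by insisting on form stability?
3. What is the optimal mechanism when lotteries are allowed?

### 1.1 Main Contribution

We use the model of An et al., with $n$ items, $k$ identical slots and independent regular values, and we allow lotteries. Owners are risk neutral, and the objective is revenue plus user experience. Let $R_i>1$ be the ratio of item $i$'s organic and ad click-through rates, and let $R=\max_iR_i$.

- **Soft prices (Theorem 1).** Take any deterministic IC mechanism. When it would show an ad with bid $b$ at price $p$, show the ad with probability $(p/b)^{1/R_i}$ at price $b$, and show the organic form otherwise. The new mechanism is IC. At every bid profile, it is weakly better for the platform, the users and every owner. The transformation does not use the prior.

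- **The exact price of form stability (Theorems 2 and 3).** Our main result is that every Bayesian incentive compatible (BIC) mechanism has objective at most
$$\rho(R)=R+\frac1{R+1}$$
times that of G-FIX, where G-FIX omits ads with negative contribution. For all $R>1$ and $n\ge k\ge1$, there are instances on which every deterministic IC mechanism loses a factor arbitrarily close to $\rho(R)$. Thus G-FIX has the best worst-case ratio that a deterministic IC mechanism can have against the randomized optimum.

- **The SOFT-RANK mechanism (Theorem 4).** Suppose also that each density has concave elasticity $bf_i'(b)/f_i(b)$. We define a score that replaces Myerson's virtual value. Ranking by this score and using soft prices gives an IC mechanism that is optimal among all BIC mechanisms.

As a by-product, G-FIX obtains at least $2/3$ of the deterministic optimum for all $n$ and $k$ (Corollary 1). For non-identical distributions, An et al. prove $(4/5)^3$ for G-FIX with three items and two slots, and $1/2$ for G-CHANGE in general.

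### 1.2 Related Works

The closest works are Li et al. (2024), for one slot, and An et al. (2025), for several. Their guarantees are relative to form-stable mechanisms. To our knowledge, the gain from leaving this class has not been studied. Li, Qi, Wang and Yu (2020) design BIC mechanisms for mixed pages, but their ads and organic items are separate candidates. Long, Jerath and Sarvary (2022) let ad bids influence organic rankings, because bids reveal information about the products. In our model, bids carry no information about click-through rates or user experience.

Our score builds on the virtual values and ironing of Myerson (1981). Randomized truthful auctions that spread the price over many scales appear in the prior-free work of Lu, Teng and Yu (2006). In standard auctions with independent one-dimensional values, Bayesian and dominant-strategy implementation are equivalent (Manelli and Vincent 2010), and a deterministic auction maximizes revenue. The gap found here comes from the rule that only one of the two forms may be charged for.

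G-FIX resembles the committing policies for Pandora's problem with nonobligatory inspection. These have a tight ratio of $4/5$ for one selection (Guha, Munagala and Sarkar 2008; Beyhaghi and Cai 2023) and a guarantee of $1-1/e$ for matroids (Beyhaghi and Kleinberg 2019; Chawla, Christou and Dang 2025). Those results concern policies that choose how to use a box before seeing its value, which is the analogue of form stability. We borrow from the study of adaptivity gaps the idea of fixing a non-adaptive solution by an independent run of the benchmark (Gupta, Nagarajan and Singla 2017).

## 2 Model and Preliminaries

### 2.1 Randomized Merging Mechanism

There are $n$ items and $k\le n$ identical slots. Item $i$ has an ad form $\mathrm{Ad}_i$ and an organic form $\mathrm{Org}_i$. Their click-through rates satisfy $0<\alpha_i^A<\alpha_i^O$. Displaying them yields user experience $g_i$ and $o_i$ respectively, where $0\le g_i\le o_i$.

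Owner $i$ has a private value $b_i\in[0,B_i]$ per click, drawn independently from $F_i$. The density $f_i$ is positive and continuous on $(0,B_i)$. Throughout the paper, $F_i$ is *regular*, meaning that
$$\phi_i(b)=b-\frac{1-F_i(b)}{f_i(b)}$$
is nondecreasing. We count item $i$'s clicks in units of $\alpha_i^A$ and rescale its values and prices accordingly. The two forms then yield $1$ and $R_i=\alpha_i^O/\alpha_i^A$ clicks.

**Definition 1 (Merging Mechanism).** A merging mechanism maps each bid profile $\boldsymbol b$ to a lottery over pages. Every page shows at most $k$ items, each in one form. A displayed $\mathrm{Ad}_i$ has a price per click in $[0,b_i]$, and there are no other payments. The mechanism is *deterministic* if each lottery consists of a single page with fixed prices.

Feasibility and individual rationality therefore hold for every outcome of the lottery. Let $x_i(\boldsymbol b)$ and $y_i(\boldsymbol b)$ be the probabilities of showing $\mathrm{Ad}_i$ and $\mathrm{Org}_i$. Let $P_i(\boldsymbol b)$ be the expected payment and $X_i(\boldsymbol b)$ the expected number of clicks. Then
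$$X_i=x_i+R_iy_i,\qquad 0\le P_i\le b_ix_i. \tag{1}$$

**Definition 2 (Incentive Compatibility).** A mechanism is *IC* if, for all $i$, $b_i$ and $\boldsymbol b_{-i}$, the report $b_i'=b_i$ maximizes
$$b_iX_i(b_i',\boldsymbol b_{-i})-P_i(b_i',\boldsymbol b_{-i}).$$
It is *BIC* if this holds in expectation over $\boldsymbol b_{-i}$.

The platform maximizes
$$\mathrm{OBJ}(\mathcal M)=\mathbb E\Big[\sum_i(P_i+g_ix_i+o_iy_i)\Big].$$

Write $a_i=\phi_i(b_i)+g_i$ for the contribution of $\mathrm{Ad}_i$, and let $a_i^+=\max\{a_i,0\}$. The operator $\max^{(k)}$ adds the $k$ largest entries of a list.

**Definition 3 (G-FIX; An et al. 2025).** For $I\subseteq[n]$, the mechanism G-FIX-$I$ allows only the organic form for items in $I$ and only the ad form for the others. It displays the page of largest total contribution and charges critical bids. That contribution is
$$\Phi(I,\boldsymbol b)={\max}^{(k)}\big(\{o_i:i\in I\}\cup\{a_i^+:i\notin I\}\big).$$
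G-FIX uses the best set $I$, so its objective is $\mathrm{FIX}=\max_I\mathbb E[\Phi(I,\boldsymbol b)]$.

G-FIX is deterministic and IC. We have added the usual reserve: a slot is left empty rather than given to an ad with $a_i<0$. An et al. require $|I|\le k$. This does not change $\mathrm{FIX}$, since only the $k$ best organic items of $I$ are ever needed.

### 2.2 Characterization of Incentive Compatibility

When discussing one item, we drop its index. Functions of its own bid $b$ refer either to a fixed $\boldsymbol b_{-i}$ or to averages over $\boldsymbol b_{-i}$. We call the averages *interim* quantities.

**Lemma 1 (Myerson 1981).** *Suppose $P(0)=0$. Truthful bidding is optimal if and only if $X$ is nondecreasing and the utility $U(b)=bX(b)-P(b)$ equals $\int_0^bX(s)\,ds$. In that case, $\mathbb E[P]=\mathbb E[\phi X]$. In particular, for $s\in[0,B]$,*
$$\mathbb E\big[a\,\mathbf 1\{b>s\}\big]=(s+g)(1-F(s)). \tag{2}$$

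**Lemma 2 (Form Stability; Li et al. 2024, An et al. 2025).** *Fix $i$ and $\boldsymbol b_{-i}$ in a deterministic IC mechanism. Either $\mathrm{Org}_i$ is shown at every positive bid, or it is never shown. In the second case, there is a critical bid $p$ such that $\mathrm{Ad}_i$ is shown above $p$ and not below it, at price $p$.*

## 3 Form Stability under Randomization

The following lottery is the building block of our mechanisms.

**Definition 4 (Soft Price).** Serving item $i$ with bid $b\ge p$ at *soft price* $p$ means showing $\mathrm{Ad}_i$ at price $b$ with probability $(p/b)^{1/R_i}$, and showing $\mathrm{Org}_i$ otherwise. At soft price $0$, the organic form is always shown.

**Lemma 3.** *Suppose that an item is served at soft price $p$ when its bid exceeds $p$ and is not shown when its bid is below $p$. At bid $p$, either treatment is allowed. Then truthful bidding is optimal. For $b>p$, we have*
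$$U(b)=R_ib\big(1-(p/b)^{1/R_i}\big),\qquad U'(b)=X(b)\ge1.$$

*Proof.* Ad clicks give a truthful owner no utility, so $U=R_iby$. Differentiating gives
$$U'(b)=R_i-(R_i-1)(p/b)^{1/R_i}=x(b)+R_iy(b)=X(b).$$
This is nondecreasing and at least $1$. Since $U(p)=0$, Lemma 1 applies. ∎

For $p>0$, organic exposure strictly increases with the bid, so form stability fails. This makes the following improvement possible.

**Theorem 1.** *Let $\mathcal M$ be deterministic and IC. Whenever $\mathcal M$ shows an ad at price $p$, serve that item at soft price $p$ instead. The resulting mechanism is IC. At every bid profile, it displays the same items and weakly increases each item's expected payment, utility and user experience.*

*For an ad with $0<p<b_i$, payment and utility increase strictly. So does user experience if $g_i<o_i$.*

*Proof.* Incentive compatibility follows from Lemmas 2 and 3. Consider a replaced ad with bid $b$.

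- Its payment changes from $p$ to $p^{1/R_i}b^{1-1/R_i}\ge p$.
- Its utility changes from $b-p$ to $\int_p^bX(s)\,ds\ge b-p$.
- Its user experience changes from $g_i$ to a convex combination of $g_i$ and $o_i$.

If $0<p<b$, the first inequality is strict, $X>1$ on $(p,b]$, and the organic form has positive probability. ∎

## 4 Generalized Fix Mechanism against Randomized Mechanisms

We now determine how large the gain from randomization can be.

**Theorem 2.** *For any $n$ and $k$ and any independent regular values, every BIC merging mechanism $\mathcal M$ satisfies*
$$\mathrm{OBJ}(\mathcal M)\le\Big(R+\frac1{R+1}\Big)\mathrm{FIX}.$$

Throughout this section, $\lambda=1/(R+1)$.

The first step identifies two parts of each item's exposure. The part $v$ represents organic exposure that has been sold through ad payments. It can earn $R$ times the contribution of an ad, but the price cap in (1) limits its size. The part $w$ represents organic exposure that is given away. The following lemma is proved in Appendix A.

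**Lemma 4.** *Fix an item in a BIC mechanism, and let $q=x+y$ be its interim display probability. There are nonnegative functions $v,w$ of its bid such that $w$ is nondecreasing, $v+w\le q$, and*
$$\mathbb E[v]\le\lambda\,\mathbb E[q-w],$$
$$\mathbb E[P+gx+oy]\le\mathbb E\big[a^+(q-w)+(R-1)a^+v+o(v+w)\big].$$

*Proof of Theorem 2.* Run $\mathcal M$ on a random profile $\boldsymbol b$, and let $D$ be the displayed set. Form disjoint subsets $V,W\subseteq D$ by placing each $i\in D$ in $V$ with probability $v_i(b_i)/q_i(b_i)$ and in $W$ with probability $w_i(b_i)/q_i(b_i)$. Conditional on $b_i$, item $i$ then belongs to $D$, $V$ and $W$ with probabilities $q_i(b_i)$, $v_i(b_i)$ and $w_i(b_i)$.

For a random set $S$, write
$$a^+(S)=\sum_{i\in S}a_i^+,\qquad o(S)=\sum_{i\in S}o_i,\qquad A_S=\mathbb E[a^+(S)],\qquad O_S=\mathbb E[o(S)].$$
Ad contributions are always evaluated at $\boldsymbol b$. Lemma 4 gives $O_V\le\lambda(O_D-O_W)$, and hence
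$$\mathrm{OBJ}(\mathcal M)\le A_D-A_W+(R-1)A_V+\lambda O_D+(1-\lambda)O_W. \tag{3}$$
It also gives
$$\mathbb E\big[|V|+\lambda|W|\big]\le\lambda\,\mathbb E|D|\le\lambda k. \tag{4}$$

Let $(D',W')$ come from an independent repetition of this experiment, with fresh bids. Both $a_i^+$ and $w_i$ are nondecreasing in $b_i$, so their covariance is nonnegative. Therefore
$$\mathbb E[a^+(D\cap W')]\le\sum_i\mathbb E[a_i^+]\,\mathbb E[w_i]\le\sum_i\mathbb E[a_i^+w_i]=A_W. \tag{5}$$

Any set $I$ determined by $(D',W')$ is independent of $\boldsymbol b$, so $\mathbb E[\Phi(I,\boldsymbol b)]\le\mathrm{FIX}$. We use this fact to prove two lower bounds on $\mathrm{FIX}$.

**Claim 1.** $3\,\mathrm{FIX}\ge2(A_D-A_W)+O_D+O_W$.

*Proof.* Add $k$ dummy items with $a=o=0$ to represent empty slots. Pad each of $D$ and $D'$ to size $k$ with the dummies of lowest index. Pair the elements of $D\setminus D'$ with those of $D'\setminus D$ in increasing order of index. Consider the three sets
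$$I_0=\emptyset,\qquad I_1=D',\qquad I_2=W'\cup\{i:i\notin D'\}.$$
For each set, we build a page with one slot for every $i\in D$.

| Slot of $i\in D$ | Page for $I_0$ | Page for $I_1$ | Page for $I_2$ |
|---|---|---|---|
| $i\in D'$ | $\mathrm{Ad}_i$ | $\mathrm{Org}_i$ | $\mathrm{Org}_i$ if $i\in W'$, else $\mathrm{Ad}_i$ |
| $i\notin D'$, paired with $j$ | $\mathrm{Ad}_i$ | $\mathrm{Org}_j$ if $i\in W$, else $\mathrm{Ad}_i$ | $\mathrm{Org}_j$ if $j\in W'$, else $\mathrm{Org}_i$ |

Each entry uses the form allowed by its set, and no page repeats an item. The ads on the three pages contribute
$$2a^+(D)-a^+(D\cap W')-a^+(W\setminus D').$$
By (5), the expectation is at least $2A_D-2A_W$. The organic items contribute
$$o(D)+o(W')+\sum_{\text{pairs }(i,j)}\big(o_j\mathbf 1\{i\in W\}-o_i\mathbf 1\{j\in W'\}\big).$$
Exchanging the two runs preserves the pairing and changes the sign of the last sum. The runs are independent and identically distributed, so this sum has mean zero. Adding the two contributions proves the claim. ∎

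**Claim 2.** $\mathrm{FIX}\ge A_V-(1-\lambda)A_W+(1-\lambda)O_W$.

*Proof.* Using an independent coin, let $T=V\cup W$ with probability $\lambda$, and let $T=V$ otherwise. Take $I=W'$. Show the ads of $T\setminus W'$, and use up to $k-|T|$ further slots for the best organic items of $W'$.

Since $T\subseteq D$, inequality (5) shows that the ads contribute at least $A_V+\lambda A_W-A_W$ in expectation.

Since $|W'|\le k$, the organic items contribute at least $(1-|T|/k)\,o(W')$. The sets $T$ and $W'$ are independent, and $\mathbb E|T|\le\lambda k$ by (4). The expected organic contribution is therefore at least $(1-\lambda)O_W$. ∎

Taking $I=\emptyset$ gives a third bound, $\mathrm{FIX}\ge A_D$. Add Claim 1, Claim 2 and this bound with the nonnegative weights
$$\lambda,\qquad 1-\frac1R,\qquad R-1+\frac1R-2\lambda.$$
Using $(1-1/R)(1-\lambda)=1-2\lambda$, we obtain
$$(R+\lambda)\,\mathrm{FIX}\ge\Big(R-1+\frac1R\Big)A_D-A_W+\Big(1-\frac1R\Big)A_V+\lambda O_D+(1-\lambda)O_W.$$
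The right side exceeds that of (3) by $(R-2+1/R)(A_D-A_V)\ge0$. This proves Theorem 2. ∎

The factor cannot be lowered by replacing G-FIX with any other deterministic IC mechanism.

**Theorem 3.** *For every $R>1$, $n\ge k\ge1$ and $\varepsilon>0$, there is an instance with independent regular values and all $R_i=R$ on which some randomized IC mechanism obtains at least $\rho(R)-\varepsilon$ times the objective of every deterministic IC mechanism.*

*Proof.* Fix $\xi>0$. Item 1 has $g_1=0$, $o_1=1$ and value
$$b_\xi(z)=\frac{1-z}{(z+\xi)(1-z+\xi)},$$
where $z$ is uniform on $[0,1]$. The function $b_\xi$ is smooth and has negative derivative, so $z=1-F_1(b_\xi(z))$. The revenue curve is
$$z\,b_\xi(z)=\frac{z(1-z)}{z(1-z)+\xi+\xi^2}.$$
It is less than $1$. It is also concave, being an increasing concave function of $z(1-z)$. Hence $F_1$ is regular. Every other item has $g_i=o_i=0$ and a value uniform on $[0,\xi]$.

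Consider a deterministic IC mechanism and fix $\boldsymbol b_{-1}$. By Lemma 2, item 1 is either organic or faces a posted price. In both cases it contributes at most $1$ in expectation. The objective is therefore at most $1+n\xi$.

Now serve item 1 at soft price $1$ when $b_1\ge1$, and show nothing else. This mechanism is IC by Lemma 3. Its objective is
$$\int_0^1\Big(1+(b_\xi(z)-1)\,b_\xi(z)^{-1/R}\Big)\mathbf 1\{b_\xi(z)\ge1\}\,dz.$$
As $\xi\to0$, we have $b_\xi(z)\to1/z>1$ for every $z\in(0,1)$. By Fatou's lemma, the lower limit of the objective is at least
$$\int_0^1\big(1+z^{1/R-1}-z^{1/R}\big)\,dz=1+R-\frac R{R+1}=\rho(R).$$
Taking $\xi$ small completes the proof. ∎

Since $\rho(R)\to3/2$ as $R\to1$, the gap remains even when the two click-through rates are almost equal. Also, for $n\ge2$, the mechanism in this proof can use $b_2/\xi$ as its coin. It is then deterministic and BIC. The worst-case gap between deterministic BIC and deterministic IC mechanisms is therefore also $\rho(R)$.

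Claim 1 also gives a guarantee against the original benchmark of An et al.

**Corollary 1.** *For all $n$ and $k$ and independent regular values, G-FIX obtains at least $2/3$ of the objective of every deterministic IC mechanism.*

*Proof.* Let $D$ be the displayed set and $W$ the set of organic items shown. By form stability, the event $i\in W$ is independent of $b_i$. Thus (5) holds, and so does Claim 1. Lemmas 1 and 2 give $\mathrm{OBJ}\le A_D-A_W+O_W$. Since $O_D\ge O_W$, Claim 1 yields $3\,\mathrm{FIX}\ge2\,\mathrm{OBJ}$. ∎

## 5 Soft-Rank Mechanism

We next construct an optimal mechanism under one further assumption.

**Definition 5 (Concave Elasticity).** A density $f$ has *concave elasticity* if it is continuously differentiable on $(0,B)$ and $\eta(b)=bf'(b)/f(b)$ is concave there.

The condition is preserved by rescaling. Both it and regularity hold for uniform distributions and for beta distributions with both parameters at least $1$. They also hold for the truncations to $[0,B]$ of exponential and normal distributions, and of gamma and Weibull distributions with shape at least $1$.

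Fix an item, and write $r=R_i$, $\beta=1/r$ and $\delta=o-g$. Define
$$\mu(b)=\int_b^B(s-\delta)\Big(\frac bs\Big)^\beta f(s)\,ds,\qquad \psi(b)=b+g-\frac{\beta\mu(b)}{bf(b)}=o-\frac{\mu'(b)}{f(b)}.$$
Serving every bid above $p$ at soft price $p$ has objective
$$o(1-F(p))+\mu(p)=\mathbb E[\psi\,\mathbf 1\{b>p\}].$$
Thus $\psi$ plays the role for soft prices that $a$ plays for ordinary prices in (2).

Low bids need a different treatment. Define
$$\theta=\frac{rg-o}{r-1},\qquad L=\sup_{0<b\le B}\frac{\mu(b)}{F(b)}\in[0,\infty],\qquad \tau=\max\{\theta,\,o-L\}.$$
One organic display gives as many clicks as $r$ ad displays, and $\theta$ is the value of a slot at which this exchange breaks even. Note that $\theta\le g\le o$. Let $h$ be the largest minimizer on $[0,B]$ of the continuous function
$$\Delta(b)=(o-\tau)F(b)-\mu(b).$$
The item has *type O* if $o-L\ge\theta$, and *type A* otherwise. At bids below $h$, a type O item will be shown only in organic form, and a type A item only as an ad.

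**Definition 6 (Score).** The score of the item is
$$\sigma(b)=\begin{cases}\psi(b)&\text{if } b>h,\\ \tau&\text{if } b\le h\text{ and the type is O},\\ b+g-\dfrac{C-F(b)}{f(b)}&\text{if } b\le h\text{ and the type is A},\end{cases}$$
where $C=F(h)+\beta\mu(h)/h$. At $0$ and $B$, we use one-sided limits.

A type A item always has $h>0$, so $C$ is well defined. This fact and the next two lemmas are proved in Appendix B.

**Lemma 5.** *If $F$ is regular and $f$ has concave elasticity, then $\sigma$ is nondecreasing.*

**Lemma 6.** *Under the same assumptions, every BIC mechanism satisfies*
$$\mathbb E[P+gx+oy]\le\mathbb E[\sigma\,(x+y)].$$
*Equality holds if $P=bx$ above $h$ and if, below $h$, we have $x=0$ for type O and $y=0$ for type A.*

**Definition 7 (SOFT-RANK).** Among the items with positive score, display the $k$ with the highest scores, or all of them if there are fewer. Break ties by index. For a displayed item $i$, let $p_i$ be the infimum of the bids at which it would be displayed, given $\boldsymbol b_{-i}$.

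1. If $i$ has type O, or if $p_i\ge h_i$, serve it at soft price $p_i$.
2. Otherwise, if $b_i\le h_i$, show $\mathrm{Ad}_i$ at price $p_i$. If $b_i>h_i$, serve it at soft price
$$p_i^*=h_i\Big(1-\frac{h_i-p_i}{R_ih_i}\Big)^{R_i}.$$

**Theorem 4.** *Suppose that the values are independent and regular and that their densities have concave elasticity. For all $n$ and $k$, SOFT-RANK is IC and maximizes $\mathrm{OBJ}$ over all BIC merging mechanisms. Its objective is*
$$\mathbb E\big[{\max}^{(k)}\{\sigma_1(b_1)^+,\dots,\sigma_n(b_n)^+\}\big].$$

*Proof.* By Lemma 5, item $i$ is displayed above $p_i$ and not below it. In case 1, Lemma 3 gives IC.

In case 2, we have $p_i^*\le h_i$. By Lemma 3, soft price $p_i^*$ gives utility $h_i-p_i$ at value $h_i$. Hence the utility is continuous and has derivative $X_i$ on each piece. Moreover, $X_i$ equals $0$ below $p_i$, equals $1$ on $(p_i,h_i]$, and is nondecreasing and at least $1$ afterwards. Lemma 1 gives IC.

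Summing Lemma 6 over the items shows that every BIC mechanism satisfies
$$\mathrm{OBJ}\le\mathbb E\Big[\sum_i\sigma_i(b_i)\big(x_i(\boldsymbol b)+y_i(\boldsymbol b)\big)\Big]\le\mathbb E\big[{\max}^{(k)}\{\sigma_i(b_i)^+:i\in[n]\}\big].$$
SOFT-RANK attains the second bound by construction. For the first, we check the equality conditions of Lemma 6.

- Above $h_i$, every ad is charged its bid.
- Below $h_i$, a type A item is never organic.
- A type O item has constant score below $h_i$. If it is displayed there, then $p_i=0$, so it is organic.

Thus both inequalities are equalities. ∎

For example, take one item with a value uniform on $[0,1]$ and $g=o=0$. Then $\mu(p)=(p^\beta-p^2)/(2-\beta)$, and the optimal revenue is
$$\max_p\mu(p)=\tfrac12(2R)^{-1/(2R-1)}.$$
The deterministic optimum is $1/4$. The randomized optimum is about $0.315$ when $R=2$. As $R$ grows, it tends to $1/2$, the full expected value of the ad.

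## 6 Conclusion

Form stability is a consequence of determinism. For independent regular values and identical slots, its worst-case cost is exactly the factor $R+1/(R+1)$, and G-FIX already attains this guarantee. When the densities have concave elasticity, SOFT-RANK attains the full randomized optimum.

Two questions remain open. Theorem 4 does not cover all regular distributions, and we do not know whether IC lotteries always match the BIC optimum outside its assumptions. We also do not know whether the factor in Theorem 2 remains valid when slots have different click-through rates.

## Appendix

## A Missing Proofs in Section 4

### Proof of Lemma 4

All quantities are interim quantities of one item. Write $r=R_i\le R$ and $c=b+g$.

**Step 1: Moving organic exposure to high bids.** Let $\hat y=U/(rb)$. This function is nondecreasing, because $U$ is convex and $U(0)=0$. By (1),
$$y\le\hat y\le X/r\le q.$$
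Choose $\ell\in[0,B]$ so that $y^\circ=\hat y\,\mathbf 1\{b>\ell\}$ has the same mean as $y$. The difference $y^\circ-y$ is nonpositive below $\ell$, is nonnegative above $\ell$, and has mean zero. Since $a^+$ is nondecreasing,
$$\mathbb E[a^+y^\circ]\ge\mathbb E[a^+y].$$

Define
$$\tilde y=\frac{b\hat y+gy^\circ}{c},\qquad \tilde x=X-r\tilde y,\qquad u=q-\tilde y.$$
Then $y^\circ\le\tilde y\le\hat y$, so $\tilde x\ge0$ and $u\ge0$. We also have $c\tilde x=P+g(X-ry^\circ)$. Hence
$$\mathbb E[c\tilde x]=\mathbb E[P+gx],\qquad \mathbb E[\tilde y]\ge\mathbb E[y]. \tag{6}$$
Finally, $u-\tilde x=(r-1)(\tilde y-y)\ge(r-1)(y^\circ-y)$, which gives
$$\mathbb E[\tilde x]\le\mathbb E[u],\qquad \mathbb E[a^+\tilde x]\le\mathbb E[a^+u]. \tag{7}$$

**Step 2: Defining $v$ and $w$.** Below $\ell$, we have $\tilde y=U/(rc)$, with derivative $\tilde x/(rc)$ almost everywhere. Above $\ell$, we have $\tilde y=U/(rb)$, with derivative $\tilde x/(rb)$ almost everywhere. The function is locally absolutely continuous on each side of $\ell$, and any jump at $\ell$ is upward. Thus $\tilde y$ grows at rate at least $\tilde x/(Rc)$. Set
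$$v(b)=\frac1R\int_0^b\tilde x(s)\min\Big\{\frac1{s+g},\frac{f(s)}{1-F(s)}\Big\}\,ds,\qquad w=\tilde y-v.$$
The growth bound shows that the integral converges and that $w$ is nonnegative and nondecreasing. Also, $v+w=\tilde y\le q$ and $u+v=q-w$.

**Step 3: The two inequalities.** By Tonelli's theorem and (7),
$$R\,\mathbb E[v]=\int_0^B\tilde x(s)\min\Big\{\frac{1-F(s)}{s+g},f(s)\Big\}\,ds\le\mathbb E[\tilde x]\le\mathbb E[u].$$
Hence $(R+1)\mathbb E[v]\le\mathbb E[q-w]$, which is the first inequality.

By (2), $\mathbb E[a^+\mathbf 1\{b>s\}]\ge(s+g)(1-F(s))$. Applying Tonelli's theorem again gives
$$R\,\mathbb E[a^+v]\ge\int_0^B\tilde x(s)\min\{1-F(s),(s+g)f(s)\}\,ds=\mathbb E[(c-a^+)\tilde x].$$
The last equality uses $a=c-(1-F)/f$. Together with (6) and (7), this yields
$$\mathbb E[P+gx]\le\mathbb E[a^+u]+R\,\mathbb E[a^+v]=\mathbb E\big[a^+(q-w)+(R-1)a^+v\big].$$
Adding $o\,\mathbb E[y]\le o\,\mathbb E[v+w]$ gives the second inequality. ∎

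## B Missing Proofs in Section 5

We first record some facts used in both proofs.

Dominated convergence gives $\mu(0+)=\mu(0)=0$, and clearly $\mu(B)=0$. We have $\mu'=\beta\mu/b-(b-\delta)f$, and Tonelli's theorem gives $\int_0^B\beta|\mu(b)|/b\,db\le\mathbb E|b-\delta|$. So $\mu$ is absolutely continuous on $[0,B]$, and
$$\Delta(0)=0,\qquad \Delta'=(\psi-\tau)f.$$

For type O, we have $\Delta=LF-\mu\ge0$, and hence $\Delta(h)=0$. For type A, we have $\tau=\theta$ and $\Delta(h)<0\le\Delta(B)$, and hence $0<h<B$.

If $B\le\delta$, then $\mu\le0$ and $L=0$. The item has type O, with $h=B$ and $\sigma\equiv o$. If $B>\delta$, then $L>0$ and $h<B$.

### Proof of Lemma 5

We may assume $B>\delta$. Let
$$J(b)=b^{-\beta}\mu(b)=\int_b^B(s-\delta)s^{-\beta}f(s)\,ds.$$
This function increases below $\delta$ and decreases to $0$ above $\delta$. Therefore $\{J>0\}$ is an interval $(b_0,B)$ with $b_0\ge0$.

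**Step 1: $\psi$ is quasiconvex on $(b_0,B)$.** Suppose not. Then there are $b_1<b_2<b_3$ in this interval and a number $t$ such that
$$\max\{\psi(b_1),\psi(b_3)\}<g+t<\psi(b_2).$$
The function
$$N(b)=(b-t)b^{1-\beta}f(b)-\beta J(b)$$
has the sign of $\psi(b)-g-t$. Since $N(b_2)>0$, we have $b_2>t$. If $b_1<t$, replace $b_1$ by $t$, where $N$ is also negative. Since $J(b)\to0$ as $b\to B$, some $b_4\in(b_3,B)$ satisfies $N(b_4)>N(b_3)$.

By the mean value theorem, $N'$ is positive, negative and positive at three increasing points, all greater than $t$. For $b>t$, differentiation gives
$$N'(b)=(b-t)b^{-\beta}f(b)\Big[2+\eta(b)+\frac\kappa{b-t}\Big],\qquad \kappa=(1+\beta)t-\beta\delta.$$

If $\kappa\le0$, the bracket is concave, so it cannot have this sign pattern.

If $\kappa>0$, then $\eta<-2$ at the middle point. There is an earlier point at which $\eta>-2$. Otherwise $b^2f(b)$ would be nonincreasing near $0$, and $f$ would not be integrable. By concavity, $\eta$ decreases from the middle point onward. The bracket then decreases too and stays negative, a contradiction.

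**Step 2: $\psi$ is nondecreasing and at least $\tau$ on $(h,B)$.** First suppose $h>0$. For type O, $\mu(h)=LF(h)>0$. For type A, $\mu(h)>(o-\tau)F(h)\ge0$. In both cases $h>b_0$.

Since $h$ is an interior minimizer of $\Delta$, we have $\psi(h)=\tau$. Since it is the largest minimizer, $\psi>\psi(h)$ at points arbitrarily close to $h$ on its right. Quasiconvexity then forces $\psi$ to be nondecreasing on $[h,B)$.

Now suppose $h=0$. The type is O, and the supremum $L>0$ is not attained. It is therefore approached as $b\to0$, so $b_0=0$. Suppose that $\psi(b')>\psi(b'')$ for some $b'<b''$. Quasiconvexity makes $\psi$ nonincreasing on $(0,b']$. Its running average
$$\frac1{F(b)}\int_0^b\psi(s)f(s)\,ds=o-\frac{\mu(b)}{F(b)}$$
is then nonincreasing there too. Hence $L$ is attained on $[b',B]$, a contradiction.

In both cases, $\int_h^b(\psi-\tau)f=\Delta(b)-\Delta(h)>0$ for $b>h$. Monotonicity therefore gives $\psi(b)\ge\tau$.

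**Step 3: Bids below $h$.** If $h>0$, the score is continuous at $h$ and equals $\tau$ there. For type O, it is constant below $h$, and the proof is complete.

For type A, the two formulas for $\psi$ give, on $(h,B)$,
$$\Big(F+\frac{\beta\mu}{b}\Big)'=\frac{(r-1)(\psi-\theta)f}{rb}\ge0.$$
The differentiated function equals $C$ at $h$ and $1$ at $B$, so $F(h)\le C\le1$. Below $h$,
$$\sigma'=2+(C-F)\frac{f'}{f^2}.$$
This is a convex combination of $2$ and $\phi'=2+(1-F)f'/f^2$. It is nonnegative by regularity. ∎

### Proof of Lemma 6

**Step 1: An identity for the objective.** Using interim quantities, let
$$\hat x=\frac Pb,\qquad \hat y=\frac U{rb},\qquad e=\hat y-y.$$
All three are nonnegative by (1). They satisfy
$$x=\hat x+re,\qquad q:=x+y=\hat x+\hat y+(r-1)e,\qquad \hat y'=\frac{\hat x}{rb}\ \text{ a.e.}$$
In particular,
$$P+gx+oy=(b+g)\hat x+o\hat y+\theta(r-1)e. \tag{8}$$

Define a multiplier $m$ as follows. Above $h$, let $m=\mu$. On $[0,h]$, let $m=LF$ for type O and $m=rb(C-F)$ for type A. Then $m$ is absolutely continuous on $[0,B]$, with $m(0)=m(B)=0$.

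The function $\hat y$ is bounded, monotone and locally absolutely continuous, so it extends to an absolutely continuous function on $[0,B]$. Hence $\int_0^B(m\hat y)'\,db=0$. Subtracting this integral from the expectation of (8) gives
$$\mathbb E[P+gx+oy]=\mathbb E\big[\sigma^A\hat x+\sigma^O\hat y+\theta(r-1)e\big], \tag{9}$$
where
$$\sigma^A=b+g-\frac m{rbf},\qquad \sigma^O=o-\frac{m'}f.$$
We now compare the integrand in (9) with $\sigma q$.

**Step 2: Bids above $h$.** Here $\sigma^A=\sigma^O=\psi=\sigma$. Step 2 of the preceding proof gives $\sigma\ge\tau\ge\theta$. The integrand is therefore at most $\sigma q$. Equality holds if $e=0$, that is, if $P=bx$.

**Step 3: Bids below $h$, type A.** Here $\sigma^A=\sigma$ and $\sigma^O=r\sigma-(r-1)\theta$. The integrand equals
$$\sigma q-(r-1)(\theta-\sigma)y.$$
By Lemma 5, $\sigma\le\sigma(h)=\theta$. So the integrand is at most $\sigma q$, with equality if $y=0$.

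**Step 4: Bids below $h$, type O.** Here $\sigma^O=\sigma=\tau\ge\theta$. If $x=0$, then $\hat x=e=0$ and the integrand equals $\sigma q$. For the inequality, it remains to show that $\sigma^A\le\tau$.

If $B\le\delta$, then $\sigma^A=b+g\le o=\tau$. Otherwise we may assume $0<h<B$. On $(0,B)$, define
$$\zeta(b)=b+g-\tau-\beta L\,\frac{F(b)}{bf(b)}.$$
Below $h$, this equals $\sigma^A-\tau$. We have
$$\frac{F(b)}{bf(b)}=\int_0^1\frac{f(zb)}{f(b)}\,dz=\int_0^1\exp\Big(-\int_z^1\frac{\eta(sb)}s\,ds\Big)\,dz.$$
Since $\eta$ is concave, each exponential is convex in $b$. Hence $\zeta$ is concave.

Direct differentiation gives $(b^{-\beta}\Delta)'=b^{-\beta}f\zeta$. The function $b^{-\beta}\Delta$ is nonnegative, vanishes at $h$, and is positive after $h$. Thus $\zeta(h)=0$, and $\zeta$ is positive somewhere to the right of $h$. Concavity implies $\zeta\le0$ on $(0,h)$, as required. ∎
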